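# Log-Linear Linearizability Monitoring by Scanning from Both Ends

Claude

*Autonomous unpublished manuscript*

### A Short Proof for Unambiguous Set, Stack, Queue and Priority Queue Histories

**Abstract.** A linearizability monitor decides whether one recorded execution of a concurrent data structure can be explained sequentially. Lee and Mathur proved that $O(n\log n)$ time suffices for sets, stacks, queues and priority queues, even with peek and empty operations. Their theorem concerns histories of $n$ completed operations that are *unambiguous*: each value is added once and removed at most once. The hardest case is the stack, for which they couple an interval tree with a specialized segment tree.

We give a simpler, self-contained proof of this theorem. Stacks are handled by a short recursive procedure that scans a time window from both ends and uses only arrays and counters. Queues need no algorithm of their own, because reflecting their dequeues and peeks in time produces an input for the same procedure. Sets and priority queues reduce to direct covering tests.

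## 1 Introduction

Linearizability [8] requires every operation on a concurrent object to appear to take effect at one instant between its invocation and its response. Stress testers check this requirement one execution at a time, which is the *linearizability monitoring* problem. The problem is NP-hard already for registers [7]. A tester can often arrange, however, that no value is added twice. For such histories Lee and Mathur [9] obtained the following result.

**Main Theorem** ([9, Sections 5–8]). *For each of* `set`, `stack`, `queue` *and* `priority-queue`*, linearizability of an unambiguous history of $n$ completed operations can be decided in $O(n\log n)$ time, counting comparisons of times and values at unit cost. The history may contain any number of peeks, membership queries, failed operations and empty operations.*

The main difficulty is the running time for stacks. It is not hard to see that one may repeatedly remove a value that can lie at the bottom of the stack. But each removal can unblock operations anywhere on the timeline, and these must be found quickly. Lee and Mathur use dynamic data structures to discover the times that become available and the operations that can use them.

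As our first contribution, **(C1)** *we show that this bookkeeping can be dropped.* We walk inwards from both ends of a time window, inspect only the values we meet, and split the window at the first time that becomes available. The walk costs no more than a constant times the smaller part, which gives the log-linear bound. The procedure solves a problem about intervals and knows nothing about methods (Section 3).

As our second contribution, **(C2)** *we reduce queues to the same interval problem.* If the dequeues and peeks are played backwards after all the enqueues, first-in-first-out turns into last-in-first-out.

The conditions that connect linearizability with intervals are essentially those of [9]. We reprove all of them in two short appendices, and use no result of [9] as a premise. Section 9 compares the two proofs and gives the origins of the ideas.

## 2 Preliminaries

### 2.1 Histories and Operations

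**Operations.** An *operation* $o$ has a method, a value (unless its method is `empty`), and rational invocation and response times $\mathsf{inv}(o)<\mathsf{res}(o)$. We often identify $o$ with the open interval $(\mathsf{inv}(o),\mathsf{res}(o))$. Process identifiers play no role here.

**Histories.** A *history* $H$ is a finite set of operations. We write $n=|H|\ge 1$, and $V$ for the set of values in $H$.

### 2.2 The Linearizability Monitoring Problem

**Sequential specifications.** Every structure starts empty, and only *adds* and *removes* change its contents. A sequence of operations is *legal* if it obeys these rules.

- In a `stack`, `queue` or `priority-queue`, an add (`push`, `enq`) is always allowed. A remove (`pop`, `deq`) or `peek` of $v$ requires $v$ to be, respectively, the newest, the oldest or the largest value present. We call these removes and peeks *reads*.
- In a `set`, the add is a successful insertion and requires $v$ to be absent. The remove is a successful deletion and requires $v$ to be present. Failed insertions and positive membership queries require $v$ to be present. Failed deletions and negative membership queries require it to be absent, and we call them *misses*.
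- In all four structures, `empty` requires that no value is present. It also models a failed read.

**Linearizability.** A *linearization* gives the operations distinct times, each inside its own interval. A history is *linearizable* if some linearization orders it into a legal sequence. It is *unambiguous* if every value in $V$ has exactly one add and at most one remove. Running times refer to a RAM on which two times, or two values, can be compared in constant time.

## 3 Stacking Orders for Interval Systems

This section contains the main algorithm. Intuitively, a value is certainly present from the first response to the last invocation among its operations. During that period it hides everything below it.

### 3.1 Interval Systems

An *interval system* gives each value $v$ in a finite set $V$ a nonempty list $L_v$ of open intervals, sorted by left endpoint. All endpoints in the system are distinct integers. A *slot* is a number in $\mathbb Z+\frac12$.

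**Definition 3.1 (Cores and stacking orders).** Let $a_v$ be the smallest right endpoint and $b_v$ the largest left endpoint in $L_v$. The *core* $C_v$ is the possibly empty set of slots $t$ with $a_v<t<b_v$. For $W\subseteq V$, put $C_W=\bigcup_{v\in W}C_v$. An interval *escapes* $W$ if it contains a slot outside $C_W$. A *stacking order* is a linear order on $V$ in which every interval of each value escapes the set of later values.

Whether an order is a stacking order depends only on the relative order of the endpoints. For a system of $n$ intervals, we may therefore sort once and assume that the endpoints are $1,\dots,2n$.

### 3.2 Scanning from Both Ends

**Overview.** The algorithm keeps a working copy $D_v$ of each list and deletes intervals from its two ends. A value is *live* while $D_v$ is nonempty, and then its core is called live too. The cores are computed once from the input and never change. A slot is *free* if it lies in no live core, so a free slot stays free.

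The algorithm calls `Clear`$(\frac12,2n+\frac12)$ and accepts if this call returns. Both arguments of every call are free. The loop visits each slot strictly between $l$ and $r$ at most once, alternating between the two sides.

**Algorithm 1: Deciding whether a stacking order exists**

```
procedure Trim(v, T)
     while D_v is nonempty and its first or last interval contains a slot of T
         delete that interval

procedure Clear(l, r)
 1   if r = l+1 then return
 2   for t = l+1, r−1, l+2, r−2, ...
 3       v ← the value owning the endpoint just crossed
             (t−1/2 when coming from l, t+1/2 when coming from r)
 4       Trim(v, {l, r})
 5       S_t ← the set of live values whose cores contain t
 6       if S_t = {u} then Trim(u, {l, t, r})
 7       if no value of S_t is live then { Clear(l, t); Clear(t, r); return }
 8   halt and reject
```

For example, let $L_x=(1,2),(5,8),(9,10)$ and $L_y=(3,4),(6,7)$. The first two splits occur at $1.5$ and $9.5$, and these slots account for the outer intervals of $x$. The scan then reaches $7.5$, which lies only in the core of $x$. Line 6 deletes $(5,8)$, so $x$ dies and the window splits at $7.5$.

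### 3.3 Correctness and Running Time

The analysis rests on the fact that a scan never has to revise what it has seen.

**Lemma 3.2.** *Within one execution of the loop, a value that has appeared in some $S_t$ can die only in the iteration that splits the window.*

*Proof.* Let $u\in S_t$. Its core contains $t$ but neither $l$ nor $r$. The scan has therefore crossed $a_u$ or $b_u$, and has trimmed $u$ in line 4. Every trim in this loop uses both $l$ and $r$. So from then on neither end interval of $D_u$ contains $l$ or $r$, and line 4 leaves $D_u$ unchanged. If $u$ dies in line 6, it is the only member of the current set, and line 7 splits the window. ∎

**Theorem 3.3 (C1).** *Algorithm 1 decides in $O(n\log n)$ time whether a system of $n$ intervals has a stacking order.*

*Proof.* **Acceptance.** Suppose the algorithm accepts. An interval of $v$ is deleted only when it contains a slot that lies in no live core other than $C_v$. Order the values by time of death, and put the survivors last. Every interval of a dead value then escapes the later values. Each slot from $\frac12$ to $2n+\frac12$ has been an argument of `Clear`, and so is free. The survivors thus have empty cores, and the order is a stacking order.

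**Rejection.** Suppose `Clear`$(l,r)$ reaches line 8. Every set $S_t$ of this call is nonempty. Let $W$ be their union. By Lemma 3.2, all of $W$ is still live. Hence $S_t=\{u\in W: t\in C_u\}$ for $l<t<r$, and the cores of $W$ lie strictly between $l$ and $r$.

Assume that a stacking order exists, and let $v$ be the first member of $W$ in it. Every interval $I$ of $v$ escapes $W\setminus\{v\}$. As $l<a_v<b_v<r$, the interval $I$ contains $l$, contains $r$, or lies between them. So $I$ contains a slot of $[l,r]$ outside $C_{W\setminus\{v\}}$. Let $t(I)$ be the first such slot. It equals $l$ or $r$, or else $S_{t(I)}=\{v\}$. Moreover, $t(I)$ is nondecreasing along $D_v$, since this list is sorted by left endpoint.

The intervals with $t(I)\in\{l,r\}$ form a prefix and a suffix of $D_v$, so the first trim of $v$ in this call deletes them. The other slots are visited from the outside in. By induction, when $t$ is visited, any remaining intervals with $t(I)=t$ are at an end of $D_v$, and line 6 deletes them. Thus $v$ dies, a contradiction.

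**Running time.** Store each $D_v$ as an array with two indices. There are at most $n$ deletions in total.

Number the values, and represent $S_t$ only by its size and the sum of its members. This suffices for lines 6 and 7. Let $t'$ be the previous slot on the same side, with $S_l=S_r=\varnothing$. By Lemma 3.2, all of $S_{t'}$ is still live at line 5. Only the core of the value $v$ from line 3 can contain exactly one of $t$ and $t'$. So we obtain $S_t$ from $S_{t'}$ by adding or removing $v$ if it is live and the step enters or leaves $C_v$. Apart from deletions, an iteration takes constant time.

A call that splits at $t$ performs at most $2\min(t-l,\,r-t)$ iterations. Charge them to the endpoints in the smaller part, at most two to each. Whenever an endpoint is charged, the window containing it shrinks by at least half, so it is charged by at most $\log_2(2n)$ calls. At most one call rejects, and it performs fewer than $2n$ iterations. ∎

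## 4 Standardizing Unambiguous Histories

We now turn an unambiguous history into an interval system. Let $L_v$ consist of the operations on $v$ other than misses. We apply three steps, which take $O(n\log n)$ time.

**Matching every add.** Give each value that lacks a remove a new one. All new removes share one interval, later than every other operation. Linearizability is unchanged, since a prefix of a legal sequence is legal and every state can be drained. The size at most doubles, and we continue to call it $n$.

**Raising invocation times.** Within each $L_v$, raise every invocation to at least that of the add. Then raise the invocation of the remove to the largest one in $L_v$. A legal linearization runs the add first and the remove last among $L_v$, so none is lost. If an interval becomes empty, reject.

**Ranking the times.** Replace the $2n$ times by their ranks. Among equal times, put responses first, then invocations of adds, then the other invocations, with those of removes last.

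We call the result *standardized*. Sorted by invocation, each $L_v$ now begins with its add and ends with its remove, and these lists form an interval system.

It is convenient to let operations share a time. A *schedule* is a sequence of distinct operations, each assigned a slot in its interval, with nondecreasing slots.

**Lemma 4.1.** *An unambiguous history that is not rejected above is linearizable iff its standardized form has a legal schedule.*

*Proof.* A sequence $o_1,\dots,o_n$ arises from a linearization iff $\mathsf{inv}(o_i)<\mathsf{res}(o_j)$ for all $i\le j$. Necessity is clear. For sufficiency, place $o_j$ at $\max_{i\le j}\mathsf{inv}(o_i)+j\varepsilon$ for a small rational $\varepsilon>0$. Ranking preserves the truth or falsity of each of these inequalities. With integer times the same condition characterizes schedules, using $\frac12$ in place of $j\varepsilon$. ∎

**Removing empty operations.** For $W\subseteq V$, put $H_W=\bigcup_{v\in W}L_v$. Call $W$ *schedulable* if $H_W$ has a legal schedule. The next lemma, like those of Sections 5–8, is proved in Appendix B.

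**Lemma 4.2.** *A standardized stack, queue or priority queue history has a legal schedule iff $V$ is schedulable and every `empty` operation escapes $V$.*

One sweep that counts open cores lists the slots outside $C_V$. A binary search for each `empty` operation then checks the second condition. For these three structures, it remains to decide whether $V$ is schedulable.

## 5 The `set` data structure

Distinct values of a set interact only through `empty` operations.

**Lemma 5.1.** *A standardized set history has a legal schedule iff every `empty` operation escapes $V$ and every miss of each value $v$ escapes $\{v\}$.*

We check the `empty` operations as in Section 4. Each miss needs only a comparison with $a_v$ and one with $b_v$.

**Theorem 5.2.** *Unambiguous set histories can be monitored in $O(n\log n)$ time.*

## 6 The `stack` data structure

An operation on $v$ must happen while no value pushed after $v$ is present. This is the requirement that Definition 3.1 expresses.

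**Lemma 6.1.** *In a standardized stack history, $V$ is schedulable iff the system $(L_v)_{v\in V}$ has a stacking order.*

We standardize, check the `empty` operations, and run Algorithm 1. Theorem 3.3 gives the bound.

**Theorem 6.2.** *Unambiguous stack histories can be monitored in $O(n\log n)$ time.*

## 7 The `queue` data structure

A queue must order its values in the same way among the enqueues as among the reads. We place these two kinds of operation on separate halves of the timeline and reverse the second half.

**Definition 7.1 (Mirror system).** Let $M=4n+1$. The *mirror system* of a standardized queue history gives $v$ the interval of its enqueue, together with the interval $(M-\mathsf{res}(o),\,M-\mathsf{inv}(o))$ for each read $o$ of $v$.

**Lemma 7.2 (C2).** *In a standardized queue history, $V$ is schedulable iff the mirror system has a stacking order.*

The stack monitor therefore works for queues, with the mirror system as the input to Algorithm 1.

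**Theorem 7.3.** *Unambiguous queue histories can be monitored in $O(n\log n)$ time.*

## 8 The `priority-queue` data structure

Here the order of the values is given, and only reads can be obstructed.

**Lemma 8.1.** *In a standardized priority queue history, $V$ is schedulable iff every read of each value $v$ escapes $\{u\in V:u>v\}$.*

Put the slots $\frac12,\dots,2n+\frac12$ in a balanced search tree, and process the values in decreasing order. For each read of $v$, one successor query tells whether it contains a slot still in the tree. Afterwards, find and delete the remaining slots of $C_v$ by successor queries. Each slot is deleted at most once, so there are $O(n)$ tree operations.

**Theorem 8.2.** *Unambiguous priority queue histories can be monitored in $O(n\log n)$ time.*

Theorems 5.2, 6.2, 7.3 and 8.2 together are the Main Theorem.

## 9 Related Work and Discussion

**Linearizability and its monitoring.** Gibbons and Korach [7] gave a log-linear monitor for unambiguous registers, and cores correspond to their forward zones. Gibbons, Bruno and Phillips [6] studied queues, stacks and priority queues with distinct values and no peeks. Ordering conditions for queues appear in [3], and closure under deleting a value is used in [2]. Emmi and Enea [4] proposed a general polynomial bound for collection types, but errors in its proof are reported in [1, 9]. Later work of Lee and Mathur [10] allows ambiguous histories, at a cost exponential in the number of processes.

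**Paying for the smaller part.** Running two searches in lockstep and charging the one that finishes first is a classical device, used for instance by Even and Shiloach [5]. Its form for splitting an array is programming-contest folklore, known from the problem *Non-boring sequences* (CERC 2012).

### 9.1 Detailed comparison with Lee and Mathur [9] and Abdulla et al. [1]

**What is inherited.** Our standardization is a reduced form of the one in [9], where cores are called critical intervals. Lemmas 4.2, 5.1, 6.1 and 8.1 correspond to their criteria for empty operations, safe values, potentially bottom values and potentially minimum values. Condition (Q) in Appendix B corresponds to their potentially front values. Lemma A.1 isolates a construction that recurs in their proofs.

The shape of our recursion is closest to the quadratic stack monitor of Abdulla et al. [1], which does not treat peeks. That monitor discards values whose push and pop reach the two ends of the history, and splits at times when the stack can be empty.

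**What is simplified.** The stack monitor of [9] maintains a segment tree with range updates and minimum queries, collections of waiting and pending time partitions, and an interval tree supporting deletions and searches filtered by value. Algorithm 1 replaces these with two indices per value and two counters per side. We keep from [9] the device of identifying a lone value by a sum. Line 6 is what accommodates peeks: an outside-in scan meets the usable slots of a value in list order from each end, so it never has to search for an operation.

The queue monitor of [9], with its two candidate generators and three event queues, is replaced by Definition 7.1. Finally, since schedules allow ties, clamping and prefix maxima take the place of their tightening and flushing lemmas. To our knowledge, the two-ended monitor and the mirror reduction are new.

## 10 Conclusions and Future Work

After sorting, unambiguous stack and queue histories can be monitored in log-linear time by one scan that uses only arrays and counters. Sets and priority queues need only covering tests. We have not implemented the scan, and its practical speed remains to be measured. We also leave open whether stacking orders can be found in linear time when the endpoints are already sorted.

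## A Common Lemma

All histories in the appendices are standardized. Two observations hold for each of the four structures.

**Projection.** Deleting all operations on one value, or any `empty` operations, keeps a sequence legal. Indeed, the other values are present at the same points as before, and in the same order.

**Presence.** In a legal schedule containing $L_v$, an operation $o\notin L_v$ whose slot lies in $C_v$ finds $v$ present. Indeed, the operation that responds at $a_v$ precedes $o$, and so does the add of $v$. The remove of $v$ is invoked at $b_v$, so it follows $o$.

The next lemma is a converse to presence: the structure can be made empty at any chosen slots outside the cores.

**Lemma A.1 (Gap Lemma).** *Let $W$ be schedulable. Let $o_1\cdots o_k$ be a schedule of operations outside $H_W$ whose slots $t_1\le\dots\le t_k$ lie outside $C_W$. Then, keeping these slots, there is a schedule*
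$$\sigma_0\,o_1\,\sigma_1\cdots o_k\,\sigma_k$$
*in which $\sigma_i$ is a legal schedule of $H_{W_i}$, for some partition of $W$ into possibly empty sets $W_0,\dots,W_k$. In particular, each $\sigma_i$ removes everything it adds.*

*Proof.* Put $t_0=-\infty$, $t_{k+1}=+\infty$ and $W_i=\{v\in W:t_i<b_v<t_{i+1}\}$. For $v\in W_i$ we have $t_i<a_v$, because $t_i<b_v$ and $t_i\notin C_v$. Hence every operation of $H_{W_i}$ responds after $t_i$ and is invoked before $t_{i+1}$.

Project a legal schedule of $H_W$ to $W_i$, and replace each slot $s$ by $\min(\max(s,t_i),t_{i+1})$. The slots remain nondecreasing and inside their intervals, and they now lie in $[t_i,t_{i+1}]$. Take the result as $\sigma_i$. ∎

## B Proofs from Sections 4–8

*Proof of Lemma 4.2.* Necessity follows from projection and presence. Conversely, schedule the `empty` operations at slots outside $C_V$, and apply Lemma A.1 with $W=V$. ∎

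*Proof of Lemma 5.1.* Necessity follows from presence. Conversely, fix one schedule of the `empty` operations at slots outside $C_V$.

Consider a value $v$. Giving each operation of $L_v$ its first slot shows that $\{v\}$ is schedulable. Insert the misses of $v$ into the fixed schedule at slots outside $C_v$, and apply Lemma A.1 with $W=\{v\}$. This gives a legal schedule of the operations on $v$ together with all `empty` operations.

The schedules obtained for different values agree on the order and slots of the `empty` operations. Cut them at these operations, and merge corresponding pieces by slot, preserving the order within each piece. The result is legal, because legality for a set can be checked one value at a time. ∎

*Proof of Lemma 6.1.* Given a legal schedule of $H_V$, order the values by their pushes. Fix $v$, and project away the earlier values. Now $v$ is pushed first, so no other value is present at any operation on $v$. By presence, each of these operations escapes the later values.

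Conversely, let $v$ be first in a stacking order, and put $W=V\setminus\{v\}$. By induction, $W$ is schedulable. Give each operation of $L_v$ its first slot outside $C_W$. These slots are nondecreasing, since $L_v$ is sorted by invocation. Apply Lemma A.1. Each block $\sigma_i$ runs legally on the empty stack or on top of $v$, and leaves the stack as it found it. The whole schedule is therefore legal. ∎

*Proof of Lemma 7.2.* Let $e_v$ be the enqueue of $v$, and let $c_v$ be the earliest response of a read of $v$. In the mirror system, the core of $v$ extends from $\mathsf{res}(e_v)$ to $M-c_v$ and contains the midpoint $M/2$. Thus an enqueue escapes a set of values iff its first slot avoids their cores. A mirrored read escapes the set iff its last slot does. So an order is a stacking order iff, whenever $u$ precedes $v$,
$$\mathsf{inv}(e_u)<\mathsf{res}(e_v)\qquad\text{and}\qquad \mathsf{inv}(o)<c_v\ \text{ for every read } o \text{ of } u. \tag{Q}$$

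In a legal schedule, if $u$ is enqueued before $v$, then all reads of $u$ precede all reads of $v$. Hence the order of the enqueues satisfies (Q).

Conversely, concatenate the original lists $L_v$ in an order satisfying (Q). Give each enqueue the slot just after the largest invocation among the enqueues up to and including it. Do the same among the reads. By (Q), and because each $L_v$ is sorted, every slot lies in its operation's interval. Since every enqueue is invoked before the reads of its own value, the slot of $e_v$ is at most that of any read of $v$.

Now sort stably by slot. This preserves the order of the enqueues and the order of the reads, and keeps each enqueue ahead of the reads of its value. At a read of $v$, therefore, $v$ is present and every value enqueued before it has been dequeued. The schedule is legal. ∎

*Proof of Lemma 8.1.* Necessity follows from presence. Conversely, let $v$ be the smallest value, and put $W=V\setminus\{v\}$. By induction, $W$ is schedulable. Give each read in $L_v$ its first slot outside $C_W$. These slots are nondecreasing, so Lemma A.1 applies.

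Insert the enqueue of $v$ at its first slot, ahead of all other operations in that slot. It precedes the reads of $v$, because it is invoked before them. At each of these reads, $v$ is the only value present. Being smallest, $v$ obstructs no operation in any $\sigma_i$. The schedule is legal. ∎
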